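# Exact Stability Thresholds for Federated MAX-VAR GCCA with Two-Way Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized canonical correlation analysis (GCCA) extracts a common subspace from several views of the same entities. The `CuteMaxVar` algorithm of Shrestha and Fu does this in a federated network, passing every uplink and downlink message through a $\delta$-compressor with error feedback. Its known guarantees either need vanishing step sizes or stop at a neighborhood of the optimum. This work determines how far they can be strengthened in the linear case. Consider $I$ views, exact local solves and a constant server step size $1/\mu$, and let $\chi=4(1-\delta)/\delta^2$. The algorithm approaches the critical points from every initialization if $\mu>\chi I$. From a warm start, it converges geometrically to the exact optimum if $\lambda_K+2\mu>\chi I$, where $\lambda_K$ is the last principal MAX-VAR eigenvalue. Both thresholds are sharp, including their constants: below them, a fixed compressor traps the algorithm in a cycle. On strongly correlated views, the best worst-case slowdown is $\Theta(1/\delta^2)$ with exact local solves, but only $\Theta(1/\delta)$ with damped ones.

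## I. Introduction

GCCA looks for one low-dimensional representation that agrees with several feature sets, or views, of a collection of entities. Its maximum variance (MAX-VAR) form is an eigenvalue problem. It can be solved by alternating between least squares on each view and an orthogonalization step [2], which suits networks where the views cannot leave their owners.

Shrestha and Fu [1] reduced the traffic of this scheme by compressing both directions of communication. In their algorithm, `CuteMaxVar`, a sender transmits a compressed difference between its current matrix and the receiver's estimate. Their analysis asks only that the compressor have relative mean squared error at most $1-\delta$.

**Compression Tolerance Challenge.** The experiments in [1] show convergence to the optimum with almost no loss of speed, but the theory gives less. The critical-point results use step sizes that tend to zero. The geometric bound for linear GCCA carries an additive constant, and its failure probability bound grows with the number of rounds. This leaves open which $\delta$ and which constant step sizes give exact convergence, and at what speed.

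**Contributions.** We answer these questions for linear GCCA under the compressor assumption of [1].

- **Exact Convergence.** One potential function gives a global and a local stability condition. The first yields an $O(1/R)$ stationarity rate over $R$ rounds. The second yields geometric convergence with no residual error.
- **Matching Counterexamples.** Both conditions are necessary, up to the case of equality, on every tall instance whose views share a direction. The global statement needs at least two components.
- **Optimal Slowdown.** No constant server step size avoids a $1/\delta^2$ slowdown when the nodes solve their subproblems exactly. Damping the nodes gives $1/\delta$, and no choice of the two step sizes does better.

**Related Work.** The difference recursion in `CuteMaxVar` is also the core of EF21 [3]. The two-way version of EF21 has a sufficient step size proportional to the product of the two compression parameters [4]. The closest tight results are those of Berg Thomsen, Taylor and Dieuleveut [5], [6], which treat strongly convex problems with uplink compression. For eigenproblems, [7] gives sufficient conditions for a quantized method whose precision depends on the eigengap. To our knowledge, no exact stability boundary was known for two-way error feedback in an eigenproblem.

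Treating errors through quadratic constraints comes from robust control; see [8]. Cycles are used as certificates of non-convergence in [9]. Worker-side averaging decouples two unbiased compressors in [10], [11], and repeated compression within an iteration gives a nearly $1/\delta$ dependence in [12]. Our damped variant is in the spirit of these last works.

**Notation.** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\mathbf I$ is the identity. For $P\succeq0$, let $\langle X,Y\rangle_P=\langle X,PY\rangle$ and $\|X\|_P^2=\langle X,X\rangle_P$. For a tuple $Z=(Z_i)$, let $\|Z\|^2=\sum_i\|Z_i\|^2$. The symbol $\lesssim$ hides an absolute constant. $\operatorname{polar}(Y)$ is any maximizer of $\langle Y,G\rangle$ subject to $G^\top G=\mathbf I$.

## II. Background

### A. Linear MAX-VAR GCCA

Node $i\in\{1,\dots,I\}$ holds $X_i\in\mathbb R^{J\times N_i}$. With $M_i=X_iQ_i$ and $G\in\mathbb R^{J\times K}$, the problem is

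$$\min_{\{Q_i\},\;G^\top G=\mathbf I}\ f=\tfrac12\sum_i\|M_i-G\|^2 .$$

Let $P_i$ be the orthogonal projector onto the range of $X_i$. Let $P=\sum_iP_i$ have eigenvalues $I\ge\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_1,u_2,\dots$. We assume $\gamma:=\lambda_K-\lambda_{K+1}>0$. The optimal subspace is spanned by $U=[u_1,\dots,u_K]$, and $\operatorname{dist}(G)=\|(\mathbf I-UU^\top)G\|_2$. We have

$$f-f^\star=\tfrac12\sum_i\|M_i-P_iG\|^2+\phi(G),\qquad \phi(G)=\tfrac12\Big(\sum_{k\le K}\lambda_k-\|G\|_P^2\Big)\ge0. \tag{1}$$

A feasible point is critical exactly when the following residual vanishes:

$$\operatorname{Res}=\tfrac1I\|(\mathbf I-GG^\top)PG\|^2+\sum_i\|M_i-P_iG\|^2 .$$

### B. The `CuteMaxVar` Algorithm

The nodes pick $Q_i^0$. One uncompressed exchange sets $\hat M_i^0=M_i^0$ and $\hat G^0=G^0=\operatorname{polar}(\sum_iM_i^0)$. Let $\varepsilon_0$ be the initial value of (1). Round $r\ge1$ is

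$$\begin{aligned}
M_i^r&=(P_i\hat G^{r-1}+\eta M_i^{r-1})/(1+\eta),\\
\hat M_i^r&=\hat M_i^{r-1}+\mathcal C(M_i^r-\hat M_i^{r-1}),\\
G^r&=\operatorname{polar}(Y^r),\qquad Y^r=\textstyle\sum_i\hat M_i^r+\mu G^{r-1},\\
\hat G^r&=\hat G^{r-1}+\mathcal C(G^r-\hat G^{r-1}).
\end{aligned}\tag{2}$$

Here $\mu\ge0$ is the server's proximal weight, written $1/\alpha_G$ in [1]. We omit the centering step, which [1] needs only for deep models.

The choice $\eta=0$ solves the local problems exactly, and **we take $\eta=0$ unless stated otherwise**. A positive $\eta$ adds $\frac\eta2\|M_i-M_i^{r-1}\|^2$ to the local objective. For whitened views, this is one gradient step of size $1/(1+\eta)$.

**Assumption 1 ($\delta$-Compressor).** For some $\delta\in(0,1)$, every call satisfies $\mathbb E\|\mathcal C(\Delta)-\Delta\|^2\le(1-\delta)\|\Delta\|^2$, conditionally on the past. The uplink calls of a round may be dependent.

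## III. Proposed Approach

Put

$$\beta=\sqrt{1-\delta},\qquad b=\beta^2/\delta,\qquad g=\beta/\delta,\qquad \chi=4g^2 .$$

The compression errors are $E^r=\hat G^r-G^r$ and $Z_i^r=\hat M_i^r-M_i^r$. The increments are $D^r=G^r-G^{r-1}$ and $F_i^r=M_i^r-M_i^{r-1}$. The compressor inputs in round $r$ are therefore $F_i^r-Z_i^{r-1}$ and $D^r-E^{r-1}$.

### A. The Gain of a Compressed Link

**Fact 1.** For all $X,Y$,

$$\beta^2\|X-Y\|^2=\|Y\|^2+\delta\big(g^2\|X\|^2-\|Y+bX\|^2\big), \tag{3}$$

$$\beta^2\|X-Y\|^2\le(1-\tfrac\delta2)\|Y\|^2+\tfrac2\delta\|X\|^2, \tag{4}$$

$$\|Y\|<\beta\|X+Y\|\iff\|Y-bX\|<g\|X\|. \tag{5}$$

*Proof.* Expand (3) using $g^2=b^2+b$. Replacing $Y$ by $-Y$ gives (5). For (4), use $\|X-Y\|^2\le\|Y\|^2/\beta+\|X\|^2/(1-\beta)$ and $\beta\le1-\delta/2$. ∎

Relation (5) explains the constant $\chi$. Suppose a signal alternates between $x$ and $-x$. The link can then sustain an alternating error with a component of size almost $2g\|x\|$ in any orthogonal direction. The downlink can thus turn a swing of one column of $G$ into a fluctuation of a column's length. The uplink can turn that fluctuation back into a force that drives the swing. The loop gain is $(2g)^2=\chi$.

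### B. A Potential Function

No other pattern of errors does worse. Let $W_i^r=P_i\hat G^r-\hat M_i^r$, which is the next uplink input, and define

$$V^r=\phi(G^r)+\tfrac\delta4\|W^r\|^2+\tfrac I\delta\|E^r\|^2-\tfrac12\|E^r\|_P^2 .$$

Then $V^r\ge\phi(G^r)+\frac\delta4\|W^r\|^2+\frac I{2\delta}\|E^r\|^2$ and $V^0\le\varepsilon_0$.

**Lemma 1 (Descent).** Let $\sigma_r=\sigma_{\min}(Y^r)$. On every run,

$$V^r+\tfrac12(\mu+\sigma_r-\chi I)\|D^r\|^2\le V^{r-1}+\xi_u^r+\xi_d^r,$$

where

$$\xi_u^r=\tfrac1{4b}\big(\|Z^r\|^2-\beta^2\|W^{r-1}\|^2\big),\qquad \xi_d^r=\tfrac I\delta\big(\|E^r\|^2-\beta^2\|D^r-E^{r-1}\|^2\big).$$

The proof is in Appendix A. Both $\xi$ terms have nonpositive conditional mean by Assumption 1. We always have $\sigma_r\ge0$, and $\sigma_r\approx\lambda_K+\mu$ near the optimum. These two observations give the two thresholds.

## IV. Convergence Analysis

Assumption 1 holds throughout. The negative results also use the following condition.

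**Assumption 2.** $P$ is singular, and $P_iu_1\ne0$ for every $i$.

The first part holds for tall data, that is, when $J>\sum_iN_i$. Define

$$I_\star=\sum_i\|P_iu_1\|\in[\lambda_1,I].$$

If the views share a direction, then $I_\star=I$, and parts (a) and (b) below have the same threshold. In general, $I$ and $I_\star$ differ by a factor of at most $I/\lambda_1$.

### A. Convergence to Critical Points

**Theorem 1 (Global Threshold).**

(a) Let $\mu>\chi I$. From every initialization, $\sum_{r\ge1}\mathbb E\operatorname{Res}^r\le H\varepsilon_0$, where $H$ depends only on $\delta$ and $\mu/I$. Almost surely, every limit point is critical. Moreover, $\operatorname{dist}(G^r)\to0$ with probability at least $1-2\varepsilon_0/\gamma$.

(b) Let Assumption 2 hold, $K\ge2$ and $\mu<\chi I_\star$. There are a deterministic $\delta$-compressor and an initialization such that, for all large $r$, $\operatorname{dist}(G^r)=1$ and $\operatorname{Res}^r$ equals a positive constant.

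Part (a) bounds the average expected residual over $R$ rounds by $H\varepsilon_0/R$. The bound in [1, Theorem 2], which also covers stochastic gradients and deep models, is $O(1/\sqrt R)$ and contains a factor $2^{I+1}$.

### B. Global Optimality and Geometric Rate

**Theorem 2 (Local Threshold).**

(a) Let $\lambda_K+2\mu>\chi I$. There are $C<\infty$ and $\zeta<1$, depending only on the views, $\delta$ and $\mu$, such that with probability at least $1-C\varepsilon_0$,

$$\limsup_{r\to\infty}\operatorname{dist}(G^r)^{1/r}\le\zeta. \tag{6}$$

(b) Let Assumption 2 hold and $\lambda_K+2\mu<\chi I_\star$. There is $c>0$ with the following property. For every $\varepsilon>0$, there are a deterministic $\delta$-compressor and a nonempty open set of initializations with $\varepsilon_0<\varepsilon$ from which $\liminf_r\operatorname{dist}(G^r)\ge c$.

Parts (a) of both theorems are proved in Appendix B, and parts (b) in Appendix C.

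The proof of [1, Theorem 3] treats the server step with $\mu=0$. In that case, Theorem 2(a) removes its additive constant, given a warm start, whenever

$$\delta>\frac{2}{1+\sqrt{1+\lambda_K/I}} .$$

For views that share a direction, no warm start removes the constant below this value. Even identical views need $\delta\ge2\sqrt2-2$.

The proofs of Theorems 1 and 2 use only $0\preceq P_i\preceq\mathbf I$, with $\varepsilon_0$ defined by the right side of (1). They therefore also cover distributed principal component analysis by compressed subspace iteration with shift $\mu$.

### C. The Price of Compression

Call $\zeta$ a *guaranteed rate* if there is $\varepsilon>0$ such that (6) holds with probability at least $1/2$, for every $\delta$-compressor and every initialization with $\varepsilon_0\le\varepsilon$. Let $\zeta(\mu,\eta)$ be the infimum of the guaranteed rates of (2).

**Theorem 3 (Optimal Slowdown).** Let Assumption 2 hold, $\delta\le1/2$, $\lambda_K\ge I/2$ and $\lambda_{K+1}>0$. For an absolute constant $c>0$,

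$$c\,\delta^2\frac\gamma I\le1-\inf_{\mu\ge0}\zeta(\mu,0)\le2\delta^2\frac\gamma I,$$

$$c\,\delta\frac\gamma I\le1-\inf_{\mu,\eta\ge0}\zeta(\mu,\eta)\le2\delta\frac\gamma I .$$

The left inequalities are attained by $(\mu,\eta)=(8I/\delta^2,0)$ and $(10I/\delta,10/\delta)$, respectively.

The proof is in Appendix D. Without compression or damping, the rate is $\lambda_{K+1}/\lambda_K=1-\Theta(\gamma/I)$. Under heavy compression, solving the local problems exactly thus costs $\Theta(1/\delta)$ times more rounds in the worst case than solving them partially.

## V. Numerical Example

The following cycle can be checked by hand. Take $J=3$, $K=2$, $\mu=0$ and $P_i=\operatorname{diag}(1,1,0)$ for all $i$. Write $[x,y]$ for the matrix with rows $(x,0)$, $(0,0.8)$ and $(0,y)$. With $s=(-1)^r$, let

$$M_i^r=[1-0.6s,\,0],\qquad \hat M_i^r=[1-0.9s,\,0.6s],$$

$$G^r=[1,\,0.6s],\qquad \hat G^r=[1+0.6s,\,0.9s].$$

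Then $M_i^r=P_i\hat G^{r-1}$ and $G^r=\operatorname{polar}(\sum_i\hat M_i^r)$. In the two varying entries, the compressor calls are as follows.

| Link | Input | Error | Relative squared error |
|---|---|---|---|
| Uplink | $s(-1.5,\ 0.6)$ | $s(-0.3,\ 0.6)$ | $5/29$ |
| Downlink | $s(0.6,\ 1.5)$ | $s(0.6,\ 0.3)$ | $5/29$ |

The cycle stays at distance $0.6$ from the optimum with $\delta=24/29\approx0.8276$. Shrinking $|s|$ and adjusting the entry $0.8$ to keep $G^r$ orthonormal gives such cycles arbitrarily near the optimum. Theorem 2(a) guarantees local convergence once $\delta>2\sqrt2-2\approx0.8284$.

## VI. Conclusion

The stability of linear `CuteMaxVar` with exact local solves is governed by the single number $4(1-\delta)/\delta^2$. Above the resulting thresholds, the guarantees of [1] improve to exact convergence with constant step sizes. Below them, the $\delta$-compressor assumption cannot support such an improvement.

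The negative results concern the worst compressor in this class, and a particular randomized quantizer may behave better. The cases of equality, the instance-wise thresholds when $I_\star<I$, and deep models are not settled here.

## Appendix A. Proof of Lemma 1

If $G=\operatorname{polar}(Y)$, then $Y=G\Lambda$ with $\Lambda=(Y^\top Y)^{1/2}$. For any $\tilde G$ with orthonormal columns,

$$\langle Y,G-\tilde G\rangle=\tfrac12\operatorname{Tr}\big(\Lambda(G-\tilde G)^\top(G-\tilde G)\big)\ge\tfrac12\sigma_{\min}(Y)\|G-\tilde G\|^2. \tag{7}$$

Drop the index $r$ and use primes for round $r-1$. Let $S=\hat G-\hat G'=D+E-E'$.

*Server.* Since $\langle G',D\rangle=-\frac12\|D\|^2$, (7) gives $\langle\sum_i\hat M_i,D\rangle\ge\frac{\mu+\sigma}2\|D\|^2$. Also $\sum_i\hat M_i=P(G'+E')+\sum_iZ_i$ and $\phi(G)-\phi(G')=-\langle G',D\rangle_P-\frac12\|D\|_P^2$. Hence

$$\phi(G)-\phi(G')\le-\tfrac{\mu+\sigma}2\|D\|^2-\tfrac12\|D\|_P^2+\langle E',D\rangle_P+\sum_i\langle Z_i,D\rangle. \tag{8}$$

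*Uplink.* We have $W_i=P_iS-Z_i$. Dividing (3) by $4b$ gives

$$\tfrac\delta4\|W_i\|^2=\tfrac1{4b}\|Z_i\|^2+\tfrac14\|P_iS\|^2-\tfrac1{4g^2}\|Z_i+bP_iS\|^2 .$$

Use $\langle X,D\rangle-\frac1{4g^2}\|X\|^2\le g^2\|D\|^2$ with $X=Z_i+bP_iS$, and sum over $i$:

$$\tfrac\delta4\|W\|^2+\sum_i\langle Z_i,D\rangle\le\tfrac\delta4\|W'\|^2+\xi_u+\tfrac14\|S\|_P^2-b\langle S,D\rangle_P+Ig^2\|D\|^2. \tag{9}$$

*Downlink.* By (3) and $\|X\|_P^2\le I\|X\|^2$,

$$\tfrac I\delta\|E\|^2\le\tfrac I\delta\|E'\|^2+\xi_d+Ig^2\|D\|^2-\|E'+bD\|_P^2. \tag{10}$$

Adding (8)–(10) gives $V-V'\le\xi_u+\xi_d-\frac12(\mu+\sigma-\chi I)\|D\|^2+\mathcal Q$, where

$$\mathcal Q=-\tfrac12\|D\|_P^2+\langle E'-bS,D\rangle_P+\tfrac14\|S\|_P^2-\|E'+bD\|_P^2-\tfrac12\|E\|_P^2+\tfrac12\|E'\|_P^2 .$$

Substituting $S=D+E-E'$ and expanding yields

$$\mathcal Q=-\tfrac14\|E+E'+(2b-1)D\|_P^2-2b\|D\|_P^2\le0. \qquad∎$$

## Appendix B. Proof of Theorems 1(a) and 2(a)

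### A. Summing the Residuals

For any $\eta\ge0$, (2) gives $M_i-P_iG=P_i(E'-D)-\eta F_i$. Since $(\mathbf I-GG^\top)Y=0$,

$$(\mathbf I-GG^\top)PG=(\mathbf I-GG^\top)\Big(\mu D+\sum_i(P_iG-M_i-Z_i)\Big).$$

Therefore

$$\operatorname{Res}\lesssim I\|E'\|^2+(I+\mu^2/I)\|D\|^2+\eta^2\|F\|^2+\|Z\|^2. \tag{11}$$

**Lemma 2.** Let $\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$ be events, where $\mathcal A_0$ is sure and $\mathcal A_r$ is decided before the downlink call of round $r$. Suppose $\mu+\sigma_r\ge\chi I+\Gamma$ on $\mathcal A_r$ for all $r\ge1$, where $\Gamma>0$. Then $v_r=\mathbb E[1_{\mathcal A_r}V^r]$ is nonincreasing, and for every $q\ge0$,

$$\sum_{r>q}\mathbb E\big[1_{\mathcal A_r}\big(\operatorname{Res}^r+V^r-\phi(G^r)\big)\big]\le Hv_q. \tag{12}$$

Here $H\lesssim\kappa(\delta^{-2}+\delta^2\mu^2/I^2)$ with $\kappa=1+I/(\delta^2\Gamma)$.

*Proof.* Multiply Lemma 1 by $1_{\mathcal A_r}$. The term $1_{\mathcal A_r}\xi_d^r$ has nonpositive mean. Since $V^{r-1}+\xi_u^r\ge0$, its indicator may be enlarged to $1_{\mathcal A_{r-1}}$. Thus

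$$v_r+\tfrac\Gamma2\mathbb E[1_{\mathcal A_r}\|D^r\|^2]\le v_{r-1}.$$

Write $[X]=\sum_{r>q}\mathbb E[1_{\mathcal A_r}\|X^r\|^2]$. Then $[D]\le2v_q/\Gamma\le2\delta^2\kappa v_q/I$.

Let $e_r=\mathbb E[1_{\mathcal A_r}\|E^r\|^2]$. By (4),

$$e_r\le(1-\tfrac\delta2)e_{r-1}+\tfrac2\delta\mathbb E[1_{\mathcal A_r}\|D^r\|^2].$$

As $e_q\le2\delta v_q/I$, summing gives $\sum_{r\ge q}e_r\lesssim\kappa v_q/I$. Hence $[S]\lesssim\kappa v_q/I$.

Let $w_r=\beta^2\mathbb E[1_{\mathcal A_r}\|W^r\|^2]$. Then $\mathbb E[1_{\mathcal A_r}\|Z^r\|^2]\le w_{r-1}$. Applying (4) to $W_i=P_iS-Z_i$ gives

$$w_r\le(1-\tfrac\delta2)w_{r-1}+\tfrac{2I}\delta\mathbb E[1_{\mathcal A_r}\|S^r\|^2].$$

As $w_q\le4v_q/\delta$, we get $[Z]\lesssim\kappa v_q/\delta^2$. The same bound holds for $[W]\le2[Z]+2I[S]$. Insert these bounds into (11) and the definition of $V$. ∎

### B. Proof of Theorem 1(a)

Apply Lemma 2 with sure events and $\Gamma=\mu-\chi I$. This gives the stated sum. It also gives $\operatorname{Res}^r\to0$ and $V^r-\phi(G^r)\to0$ almost surely.

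By Lemma 1, $V^r$ is a nonnegative supermartingale. It has a limit $V^\infty$ with $\mathbb EV^\infty\le\varepsilon_0$. Every limit point of $G^r$ spans an invariant subspace of $P$ with $\phi=V^\infty$. Every non-optimal invariant subspace has $\phi\ge\gamma/2$. Markov's inequality finishes the proof. ∎

### C. Proof of Theorem 2(a)

We use a standard growth and gradient-dominance bound; compare [7] for $K=1$.

**Fact 2.** $\phi(G)\ge\frac\gamma2\operatorname{dist}(G)^2$. If $\operatorname{dist}(G)^2\le\frac12$, then $\gamma\phi(G)\le\|(\mathbf I-GG^\top)PG\|^2$.

*Proof.* After a right rotation, the columns of $G$ are $c_kp_k+s_kq_k$, where $c_k$ and $s_k$ are the cosines and sines of the principal angles. The $p_k$ form an orthonormal basis of the optimal subspace. The $q_k$ with $s_k>0$ are orthonormal and lie in its complement.

For these $k$, put $a_k=p_k^\top Pp_k-q_k^\top Pq_k\ge\gamma$. Then $2\phi=\sum_ks_k^2a_k$, which gives the first claim. The unit vector $s_kp_k-c_kq_k$ is orthogonal to the range of $G$, and its inner product with column $k$ of $PG$ is $s_kc_ka_k$. Hence $\|(\mathbf I-GG^\top)PG\|^2\ge\sum_ks_k^2c_k^2a_k^2\ge\gamma\phi$. ∎

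For $\nu>0$, let

$$\mathcal A_r=\{V^{j-1}\le\nu\text{ and }\|Z^j\|^2\le\nu\text{ for all }1\le j\le r\}.$$

On $\mathcal A_r$, the matrix $Y^r$ is within $O(\sqrt\nu)$ of $(P+\mu\mathbf I)UO$ for some orthogonal $O$. The latter has the optimal range and smallest singular value $\lambda_K+\mu$. For small $\nu$, Lemma 2 therefore applies with $\Gamma=\frac12(\lambda_K+2\mu-\chi I)$, and $\operatorname{dist}(G^r)^2\le\frac12$ on $\mathcal A_r$.

Fact 2 gives $V^r\le\frac I\gamma(\operatorname{Res}^r+V^r-\phi(G^r))$ on $\mathcal A_r$. By (12),

$$\sum_{r>q}v_r\le Tv_q,\qquad T=HI/\gamma .$$

Since $v_r$ is nonincreasing, it halves every $n=\lceil2T\rceil$ rounds. By Fact 2, Markov's inequality and the Borel–Cantelli lemma, (6) holds almost surely on $\bigcap_r\mathcal A_r$ with

$$\zeta=2^{-1/(2n)}. \tag{13}$$

Finally, the squared uplink inputs of round $r$ sum to $O(V^{r-1})$. Markov's inequality gives $\Pr(\mathcal A_{r-1}\setminus\mathcal A_r)=O(v_{r-1})$. These probabilities sum to $O(\varepsilon_0)$, because $\sum_{r\ge0}v_r\le(1+T)\varepsilon_0$. ∎

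## Appendix C. Proof of Theorems 1(b) and 2(b)

We prescribe a run in which every error has norm strictly less than $\beta$ times that of its input. We call such a compressor call *strictly feasible*. We then realize the run with a single operator.

### A. The Prescribed Run

Let $v$ be a unit null vector of $P$, and let $\mathbf e_k$ be the coordinate vectors of $\mathbb R^K$. Set $A=u_1\mathbf e_1^\top$, $B=v\mathbf e_K^\top$ and $\omega_i=\|P_iA\|>0$. Then $A$ and $B$ are orthonormal, $P_iB=0$ and $\sum_i\omega_i=I_\star$. Define

$$G(s)=\big[u_1,\dots,u_{K-1},\ \sqrt{1-s^2}\,u_K+sv\big],$$

so that $\operatorname{dist}(G(s))=|s|$.

Initialize $M_i^0=P_i(U+LA)$ with $L>0$. Then $G^0=U$ and $\varepsilon_0=\lambda_1L^2/2$.

For a small $h>0$, let $r_0=\lceil1/h\rceil+1$. Let $\ell_r=L(\beta/2)^r$ for $r\le r_0$, and $\ell_r=0$ afterwards. Put $s_0=t_0=0$ and $t_r=\min\{1,h(r-1)\}$ for $r\ge1$. With $a\in(0,g)$ and numbers $s_r,y_r$ chosen below, prescribe for $r\ge1$

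$$G^r=G(s_r),\qquad E^r=2s_rt_r(bB+aA),\qquad Z_i^r=(\ell_r-4abs_r)P_iA+y_r\frac{\omega_i}{I_\star}B .$$

Then $Y^r=U\operatorname{diag}(d^r)+(y_r+\mu s_{r-1})B$, where

$$d^r=\Big(\lambda_1+\mu,\dots,\lambda_{K-1}+\mu,\ (\lambda_K+\mu)\sqrt{1-s_{r-1}^2}\Big)+\lambda_1(\ell_r+2as_{r-1}t_{r-1}-4abs_r)\mathbf e_1 .$$

### B. Parameters for Theorem 2(b)

Choose $a<g$ with $\lambda_K+2\mu<4agI_\star$. For a small $\epsilon>0$, put

$$s_r=(-1)^r\min\{h,\epsilon(1+h)^r\},\qquad y_r=\frac{d_K^rs_r}{\sqrt{1-s_r^2}}-\mu s_{r-1}.$$

The constants in $O(h)$ below do not depend on $r$, $\epsilon$ or $L$.

*Server.* For small $h$, every $d_k^r$ exceeds $\mu+\lambda_K/2$. The choice of $y_r$ makes each column of $Y^r$ a positive multiple of the corresponding column of $G(s_r)$. Hence $\operatorname{polar}(Y^r)=G^r$ and $\sigma_r>\mu+\lambda_K/2$.

*Downlink.* In round 1, the error is zero and the input is not. For $r\ge2$, we have $s_{r-1}=-(1+O(h))s_r$. After division by $2s_r$, the error is $Y=t_r(bB+aA)$ and the input is $B+Y+O(h)$. Since $b<g$,

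$$\|Y-bB\|^2=(1-t_r)^2b^2+t_r^2a^2\le\max\{a,b\}^2<g^2 .$$

By (5) and compactness in $t_r$, these calls are strictly feasible for small $h$.

*Uplink, $r\ge r_0+2$.* Here $\ell_{r-1}=\ell_r=0$ and $t_{r-2}=1$. Put

$$X=-4aP_iA,\qquad Y=bX+(\lambda_K+2\mu)\frac{\omega_i}{I_\star}B .$$

We have $F_i^r=s_r(X+O(h))$ and $y_j=s_j(\lambda_K+2\mu+O(h))$ for $j=r-1,r$. After division by $s_r$, the error is $Y+O(h)$ and the input is $X+Y+O(h)$. Moreover,

$$\|Y-bX\|=(\lambda_K+2\mu)\omega_i/I_\star<4ag\omega_i=g\|X\|. \tag{14}$$

By (5), these calls are strictly feasible for small $h$. Fix such an $h$.

*Uplink, $r\le r_0+1$.* Fix any $L>0$ and let $\epsilon\to0$. The input tends to $-\ell_{r-1}P_iA\ne0$, and the error tends to $\ell_rP_iA$. Since $\ell_r\le\frac\beta2\ell_{r-1}$, these finitely many calls are strictly feasible for small $\epsilon$.

Thus $\varepsilon_0$ can be arbitrarily small, while $\operatorname{dist}(G^r)=h$ for all large $r$.

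### C. Parameters for Theorem 1(b)

Let $a_0=\mu/(4gI_\star)<g$. Since $\lambda_1\le I_\star$ and $\mu<\chi I_\star$,

$$2a_0(1+2b)\lambda_1=\frac{\lambda_1\mu}{I_\star}\Big(1+\frac{(1-\beta)^2}{2\beta}\Big)\le\mu+\frac{2\beta\lambda_1}{(1+\beta)^2}\le\mu+\frac{\lambda_1}2 .$$

We may therefore choose $a\in(a_0,g)$ with $2a(1+2b)\lambda_1<\lambda_1+\mu$, and then $y\in(\mu,4agI_\star)$.

Put $s_r=(-1)^r$ and $y_r=s_ry$ for $r\ge1$. In round 1 only, add $-\frac{\lambda_K+\mu}Iu_K\mathbf e_K^\top$ to each $Z_i^1$. The last column of every $Y^r$ is now a positive multiple of $s_rv$. The choice of $a$ gives $d_1^r>0$. Hence $\operatorname{polar}(Y^r)=G^r$.

The downlink check is unchanged. For $r\ge r_0+2$, the uplink check is (14) with $y$ in place of $\lambda_K+2\mu$. For $r\le r_0+1$, divide the inputs and errors by $L$ and let $L\to\infty$. Only the $\ell$ terms remain, so these calls are strictly feasible for large $L$.

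For all large $r$, $\operatorname{dist}(G^r)=1$ and $\operatorname{Res}^r=4a^2\lambda_1$.

### D. One Operator Suffices

Both runs have period two from some round $r_1$ on. For $r\ge1$, replace $\ell_r$ by $\ell_r+\tau_r$ and add $\tau_r'B$ to $E^r$, keeping the formulas for $y_r$. Take these perturbations small and of period two from $r_1$ on. They leave $G^r$ and $M_i^r$ unchanged and preserve the finitely many strict inequalities. Calls after round $r_1+2$ repeat earlier calls.

Consider the rounds up to $r_1+2$. The parameter $\tau_{r-1}$ moves only the uplink inputs of round $r$, each by $-\tau_{r-1}P_iA$ plus a multiple of $B$. The parameter $\tau'_{r-1}$ moves only the downlink input of round $r$. In round 1, the uplink inputs are $-LP_iA$, while the downlink input has a nonzero $B$ component.

For generic perturbations, two of these inputs can therefore coincide only if they belong to the same round and to nodes with $P_iA=P_jA$. Such nodes have equal errors. The prescribed output is thus a function of the input.

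Let $\mathcal C$ take that output as a constant value on a small ball around each input. Choose the balls disjoint and small enough to preserve strict feasibility. Elsewhere, let $\mathcal C$ be any deterministic $\delta$-compressor. This proves Theorem 1(b).

For the open set in Theorem 2(b), perturb the initialization by at most $\nu$. Applying (7) twice gives

$$\|\operatorname{polar}(Y)-\operatorname{polar}(\tilde Y)\|\le\frac{2\|Y-\tilde Y\|}{\sigma_{\min}(Y)+\sigma_{\min}(\tilde Y)}.$$

While the inputs stay in their balls, $\hat M_i^r$ and $\hat G^r$ keep their initial $O(\nu)$ offsets from the prescribed run. The norm $o_r$ of the offset of $G^r$ then satisfies

$$o_r\le\frac{O(\nu)+\mu o_{r-1}}{\mu+\lambda_K/4}.$$

For small $\nu$, induction gives $o_r=O(\nu)$ uniformly in $r$, so the inputs never leave their balls. Theorem 2(b) follows with $c=h/2$. ∎

## Appendix D. Proof of Theorem 3

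### A. Achievable Rates

For $(\mu,\eta)=(8I/\delta^2,0)$, Lemma 2 holds with $\Gamma=4I/\delta^2$ and $H\lesssim\delta^{-2}$. Then (13) gives $1-\zeta\gtrsim\delta^2\gamma/I$.

Now take $(\mu,\eta)=(10I/\delta,10/\delta)$. Comparing each proximal minimizer with the previous iterate gives

$$f-f'\le-\tfrac\eta2\|F\|^2-\tfrac\mu2\|D\|^2+\sum_i\big(\langle E',F_i\rangle+\langle Z_i,D\rangle\big).$$

The last sum is at most $\frac\delta4(I\|E'\|^2+\|Z\|^2)+\frac1\delta(\|F\|^2+I\|D\|^2)$.

Use the potential $\tilde V=f-f^\star+\|Z\|^2+I\|E\|^2$, for which $\tilde V^0=\varepsilon_0$. Applying (4) to both links and conditioning on round $r-1$,

$$\mathbb E\tilde V\le\tilde V'-\tfrac\delta4\mathbb E\mathcal E,\qquad \mathcal E=\|Z'\|^2+I\|E'\|^2+\delta^{-2}\big(\|F\|^2+I\|D\|^2\big).$$

By (1), (4) and (11), $\mathbb E[\operatorname{Res}+\tilde V-\phi(G)]\lesssim\mathbb E\mathcal E$. Multiply by $1_{\mathcal A_{r-1}}$, use $\mathcal A_r\subseteq\mathcal A_{r-1}$, and sum. The conclusions of Lemma 2 follow for $\tilde V$ with $H\lesssim1/\delta$.

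The potential $\tilde V'$ controls $\phi(G')$, $M_i'-P_iG'$, $Z'$ and $E'$. It therefore also controls $M_i-P_iG'$ and the next uplink inputs. The proof of Theorem 2(a) thus applies to $\tilde V$, and (13) gives $1-\zeta\gtrsim\delta\gamma/I$.

### B. Limits on the Rates

Initialize $M_i^0=P_i[u_1,\dots,u_{K-1},\ \cos\theta\,u_K+\sin\theta\,u_{K+1}]$ with an arbitrarily small $\theta>0$.

*Exact solves.* If $\zeta(\mu,0)<1$, Theorem 2(b) forces $\lambda_K+2\mu\ge\chi I_\star\ge I/\delta^2$. The identity is a $\delta$-compressor. With it, each round multiplies the tangent of the last column's angle to $u_K$ by

$$\frac{\lambda_{K+1}+\mu}{\lambda_K+\mu}\ge1-\frac{2\delta^2\gamma}I .$$

*Arbitrary $\mu$ and $\eta$.* Use $\mathcal C(\Delta)=(1-\beta)\Delta$. The first $K-1$ columns of $\sum_iM_i$, $\sum_i\hat M_i$, $G$ and $\hat G$ stay constant. Their last columns stay in the span of $u_K$ and $u_{K+1}$, with norms at most $\lambda_K$, $\lambda_K$, $1$ and $1$.

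Let $m,\hat m,x,\hat x$ be the $u_{K+1}$-coordinates of these last columns. They are initially positive. Put

$$z=\min\Big\{\frac m{\lambda_K},\ \frac{\hat m}{\lambda_K},\ x,\ \frac{\lambda_{K+1}}{\lambda_K}\hat x\Big\}.$$

The four lines of (2) give, in order, $m\ge\lambda_Kz'$, $\hat m\ge\lambda_Kz'$, $x\ge z'$ and

$$\frac{\lambda_{K+1}}{\lambda_K}\hat x\ge\Big(1-(1-\beta)\frac\gamma{\lambda_K}\Big)z'.$$

Since $1-\beta\le\delta$ and $\lambda_K\ge I/2$, we obtain $\operatorname{dist}(G^r)=x^r\ge z^0(1-2\delta\gamma/I)^r$. ∎
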